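# Optimal Particle Filters in High Dimensions: Exact Accuracy and Forgetting with a Small Ensemble

Claude

*Autonomous unpublished manuscript*

**Abstract.** Particle filters are run on large models with ensembles far too small to prevent the weights from collapsing. Kelly and Stuart proved that the optimal particle filter (OPF) and its Gaussianized variant (GOPF) are nevertheless accurate and ergodic for every ensemble size $N$. Their bounds do not reveal what the particles contribute, or which filter is better. We answer both questions for nonlinear, locally coupled models on $d$ sites, as $d\to\infty$. Each filter reduces to a single 3DVAR trajectory which keeps the best of several trial perturbations at every step. The GOPF makes $N$ trials. In the OPF the number of trials is governed by a Markov chain that does not depend on the model, and for large $N$ it is $N^{U+o(1)}$ with $U$ uniform on $[0,1]$. We deduce an exact asymptotic formula for the long-time mean square error. The OPF needs $N^{9/4+o(1)}$ particles to produce the effect of $N$ particles in the GOPF, and exponentially many to produce an equally accurate ensemble mean. For $N\le d$ the GOPF forgets its prior in $O(\log d)$ steps, whereas the OPF can need $N^{1/2-o(1)}$ steps. In some correctly specified models extra particles increase the error. In another, where 3DVAR diverges, two particles keep the error bounded, and we compute its leading term.

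## 1. Introduction

### 1.1 Background and Literature Review

A particle filter estimates the state of a noisily observed system by propagating, weighting and resampling $N$ states. In geophysical problems the state has millions of components, while $N$ is rarely more than a few hundred. A natural choice is then the optimal particle filter [9], whose proposal uses the newest observation and minimizes the variance of the weights [16]. These weights depend only on the particles before propagation, so one may equally resample first and propagate afterwards. This gives the fully adapted filter of Pitt and Shephard [14], called the Gaussianized optimal particle filter in [12].

Most of the theory is informative when $N$ is large relative to the constants of the model. This includes comparisons of asymptotic variances [10] and recent long-horizon error bounds [8]. It also includes the theorem of Karjalainen, Lee, Singh and Vihola [11] that a particle filter forgets its initial state in $O(\log N)$ steps under strong mixing. In a product model the mixing constants deteriorate exponentially with the dimension.

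A second line of work shows that large ensembles are out of reach in high dimensions. Bengtsson, Bickel and Li [2, 4] analysed a single update and proved that the largest weight tends to one unless $N$ is roughly exponential in the dimension. The optimal proposal has the same defect [16]. These results do not describe what a filter computes over many cycles after collapse. That question matters, because collapse of the weights is compatible with a small mean square error [13].

Kelly and Stuart [12] began the long-time study of the OPF and GOPF at fixed $N$. They proved conditional ergodicity by minorization. They also proved accuracy for small noise, assuming that the associated 3DVAR map is a contraction. Their accuracy bound has the same form for both filters and already holds for $N=1$, so it shows no benefit from the ensemble. Their minorization constant is better for the GOPF. They ask whether this reflects faster convergence, and they report numerical evidence that the GOPF is superior in high dimensions.

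### 1.2 Our Contributions

We describe both filters after collapse, and use the description to determine their accuracy and compare their forgetting times. Let $a_n$ be the expected maximum of $n$ independent standard normal variables, and let $C$ be the proposal covariance. The results are summarized below. In the first three rows, $d\to\infty$ before $N\to\infty$.

| | GOPF | OPF |
|---|---|---|
| Distinct particles at a typical time | $N$ | $N^{U+o(1)}$, $U$ uniform on $[0,1]$ |
| Selection coefficient $g_N$ | $a_N\sim\sqrt{2\log N}$ | $b_N\sim\frac23\sqrt{2\log N}$ |
| Sampling error of the ensemble mean | $\operatorname{tr}C/N$ | $\asymp\operatorname{tr}C/\log N$ |
| Time to forget the prior, $N\le d$ | $O(\log d)$ | $\gtrsim\sqrt N/(\log N)^{3/2}$ |

The mechanism is simple. Suppose that the best OPF particle has $M$ copies. Only those copies have surviving offspring, so the next ensemble consists of at most $M$ distinct points, each repeated about $N/M$ times. The ensemble therefore alternates between about $M$ and about $N/M$ distinct points, while $M$ drifts slowly. Theorems 3.1 and 3.3 make this precise. Theorems 4.1 and 4.2 show that the alternation gives the OPF a long memory, which answers the question of [12] in terms of mixing times.

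Our main accuracy result, Theorem 5.1, states that for fixed $N$ and large $d$ and $k$,
$$
\text{mean square error of a particle}=\text{that of one-particle 3DVAR}+g_N\rho_k+o(\sqrt d).
$$
Here $\rho_k=O(\sqrt d)$ is an explicit statistic of 3DVAR. It depends neither on $N$ nor on the filter, and it can have either sign. Theorem 5.4 goes beyond the contraction assumption. For a model with unobserved drifting parameters, 3DVAR diverges, but the long-run error for $N\ge2$ is $(1+o(1))d^2/g_N^2$.

Several ingredients have precedents. The constant $a_N$ is the progress coefficient of the $(1,N)$ evolution strategy [3]. The balance between selection and drift in Theorem 5.4 is familiar from the tracking analysis of such strategies [1]. Lemma 3.2 uses soft-max smoothing and Gaussian integration by parts, in the spirit of [7]. Offspring counts in one high-dimensional resampling step are studied in [17] for a different purpose. We know of no earlier appearance of the occupancy chain of Section 3 in filtering, or of the resulting long-time formulas.

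### 1.3 Structure of Article and Notation

Section 2 introduces the model and the filters. Section 3 treats collapse, Section 4 ergodicity and Section 5 accuracy.

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_S=|S^{-1/2}\cdot|$, and $\|\cdot\|_r$ for the $L^r$ norm. Constants implicit in $\lesssim$, and constants called $c$, depend only on the parameters $p,q,\Lambda,\alpha$ below and on the order of any moment involved. In Section 5 they may also depend on $N$.

We use the Gaussian Poincaré and concentration inequalities and Chernoff bounds freely [5]. We also use the bound $s\sqrt{2\log N}$ for the expected maximum of $N$ centred sub-Gaussian variables with variance factor $s^2$.

## 2. Data Assimilation on Many Sites

### 2.1 Set-Up

The state space is $(\mathbb R^p)^d$ and the observation space is $(\mathbb R^q)^d$. A subscript $i$ denotes the component at site $i$. Starting from a fixed $u_0$, the signal and data satisfy
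$$
u_k=\psi(u_{k-1})+\xi_k,\qquad y_k=Hu_k+\eta_k,
$$
with independent noises $\xi_k\sim N(0,\Sigma)$ and $\eta_k\sim N(0,\Gamma)$. Write $\omega=(u_k,y_k)_k$ and define
$$
S=H\Sigma H^*+\Gamma,\quad K=\Sigma H^*S^{-1},\quad C=(I-KH)\Sigma,\quad \Phi=(I-KH)\psi,\quad h=S^{-1/2}H\psi .
$$

**Assumption 2.1.** The following hold with constants $\Lambda\ge1$ and $\alpha\in(0,1)$ that do not depend on $d$.

1. The matrices $H,\Sigma,\Gamma$ are block diagonal over the sites, and $H,\Sigma^{\pm1},\Gamma^{\pm1}$ have norm at most $\Lambda$.
2. The sites form a graph of degree at most $\Lambda$, and $\psi_i$ is a $\Lambda$-Lipschitz function of the components at $i$ and its neighbours.
3. We have $|\Phi_i(x)-\Phi_i(x')|\le\sum_j\lambda_{ij}|x_j-x_j'|$ for a nonnegative matrix $(\lambda_{ij})$ whose row and column sums are at most $\alpha$.
4. For every $m$, and independent $\zeta,\zeta'\sim N(0,C)$, we have $\mathbb E|h(m+\zeta)-h(m+\zeta')|^2\ge d/\Lambda$.
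5. Priors have the form $\mu_0=N(z,C_0)$ with $\max_i|z_i-u_{0,i}|\le\Lambda$ and $\|C_0\|\le\Lambda$. Point masses are allowed.

Condition 3 is a sitewise form of the contraction hypothesis of [12]. By the Schur test it makes $\Phi$ an $\alpha$-contraction in the Euclidean norm. Condition 4 says that the data are informative at a positive fraction of the sites.

The map $\psi$ may be unbounded and unstable. For example, take $p=q=1$, $H=I$, $\Sigma=\sigma^2I$ and $\Gamma=\gamma^2I$. Condition 3 then holds once $\gamma/\sigma$ is small. Condition 4 holds if each $\psi_i$ has slope in $x_i$ bounded away from zero. By compactness, it also holds if $\psi$ is given by one fixed nonconstant periodic local rule.

### 2.2 The Two Particle Filters

The optimal proposal and the logarithm of the weight are
$$
P_k(x,\cdot)=N(\Phi(x)+Ky_k,\,C),\qquad \ell_k(x)=-\tfrac12|y_{k+1}-H\psi(x)|_S^2 .
$$
Put $\nu_k=H\xi_k+\eta_k$, $\iota_k=K\nu_k-\xi_k$ and $Z_k=S^{-1/2}\nu_{k+1}$. Then
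$$
\Phi(x)+Ky_k-u_k=\Phi(x)-\Phi(u_{k-1})+\iota_k,\qquad 
\ell_k(x)=-\tfrac12|Z_k+h(u_k)-h(x)|^2. \tag{2.1}
$$

Both filters start from independent samples $v_0^1,\dots,v_0^N$ of $\mu_0$. At step $k$ they draw independent indices $J_1,\dots,J_N$ with $\mathbb P(J_n=m)\propto\exp\ell_{k-1}(v^m_{k-1})$, and independent noises $\zeta_k^n\sim N(0,C)$. They then set
$$
\text{OPF:}\quad v_k^n=\Phi(v_{k-1}^{J_n})+Ky_k+\zeta_k^{J_n},\qquad\qquad
\text{GOPF:}\quad v_k^n=\Phi(v_{k-1}^{J_n})+Ky_k+\zeta_k^{n}.
$$
For $N=1$ both reduce to the randomly perturbed 3DVAR filter
$$
x_k=\Phi(x_{k-1})+Ky_k+\zeta_k,\qquad x_0\sim\mu_0,
$$
which we simply call 3DVAR.

Let $X_k$ be the *best* point of the time-$k$ ensemble, meaning the one that maximizes $\ell_k$. Ties between distinct points are broken uniformly at random. A *greedy* step draws the indices $J_n$ uniformly from those of the copies of $X_{k-1}$, and is otherwise unchanged.

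In all these schemes, each time-$k$ particle is one of $N$ *proposals* $\Phi(p^n)+Ky_k+\zeta_k^n$. The *parents* $p^n$ are time-$(k-1)$ particles, independent of the noises $\zeta_k^n$. Moreover, $Z_k$ is a standard Gaussian vector independent of $u_k$ and of the time-$k$ proposals and ensemble. The next two results, and the bound (3.1) below, use only these facts. They therefore remain valid when some steps are greedy.

### 2.3 Connection With 3DVAR

**Lemma 2.2.** Under Assumption 2.1, for every $r\ge1$ and uniformly in $k$ and $i$,
$$
\Big\|\max_n|v^n_{k,i}-u_{k,i}|\Big\|_r\lesssim\sqrt{\log 2N},\qquad 
\mathbb E\max_n|v_k^n-u_k|\lesssim\sqrt d+\sqrt{\log N}.
$$

*Proof.* Let $\bar e_{k,i}$ be the first maximum. By (2.1),
$$
\bar e_{k,i}\le\sum_j\lambda_{ij}\bar e_{k-1,j}+|\iota_{k,i}|+\max_n|\zeta^n_{k,i}| .
$$
Take $L^r$ norms and iterate. The same argument with Euclidean norms gives the second bound. ∎

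**Proposition 2.3.** Under Assumption 2.1, for all $N$, $k$ and $\omega$, and every 1-Lipschitz function $f$,
$$
\mathbb E\big[\max_nf(v_k^n)\,\big|\,\omega\big]\le\mathbb E[f(x_k)\mid\omega]+\frac{\sqrt{2\Lambda\log N}}{1-\alpha}.
$$

*Proof.* Fix $\omega$. Put $V_k=f$ and $V_{j-1}=P_jV_j$, so that $V_j$ is $\alpha^{k-j}$-Lipschitz. For each time-$j$ proposal, $V_j(\text{proposal})-V_{j-1}(\text{parent})$ is centred and sub-Gaussian with variance factor $\Lambda\alpha^{2(k-j)}$. Hence
$$
\mathbb E\max_nV_j(v_j^n)\le\mathbb E\max_nV_{j-1}(v_{j-1}^n)+\alpha^{k-j}\sqrt{2\Lambda\log N}.
$$
Likewise $\mathbb E\max_nV_0(v_0^n)\le\mu_0(V_0)+\alpha^k\sqrt{2\Lambda\log N}$. Sum these bounds. ∎

Take $f=\pm|\cdot-u_k|$ and note that $\mathbb E|x_k-u_k|\gtrsim\sqrt d$ for $k\ge1$. It follows that when $\log N=o(d)$, every particle has the same error as 3DVAR to leading order. Section 5 identifies the next term.

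## 3. Particle Filters After Collapse

### 3.1 Reduction to One Trajectory

Throw $N$ balls independently and uniformly into $m\le N$ boxes. Let $D$ be the number of occupied boxes, and let $M'$ be the content of an occupied box chosen uniformly at random. The transition $m\mapsto M'$ defines the *occupancy chain* on $\{1,\dots,N\}$.

The state $N$ can be reached in one step from every state, and every state can be reached in one step from $N$. The chain is therefore irreducible and aperiodic. Let $\pi$ be its stationary law.

For the filters, let $D_k$ be the number of distinct particles at time $k$, and let $M_{k+1}$ be the number of copies of $X_k$. Let $E_k$ be the event that every index drawn at step $k+1$ points to a copy of $X_k$.

**Theorem 3.1.** Let Assumption 2.1 hold and let $N\ge2$. There is $\varepsilon\lesssim(\log N)^{3/2}d^{-1/2}$ such that the following hold for both filters.

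(a) We have $\mathbb P(E_k^c)\le\varepsilon$ for all $k\ge1$, and also for $k=0$ if $\mu_0$ is $\delta_z$ or $N(z,C)$. From any such time $k$, the filter can be coupled with the greedy filter having the same $\omega$ and time-$k$ ensemble, so that they agree up to time $k+T$ with probability at least $1-T\varepsilon$.

(b) Consider a greedy step from time $k-1$ to time $k$, conditional on $\omega$ and the past. For the GOPF, $D_k=N$. For the OPF, $(D_k,M_{k+1})$ has the law of $(D,M')$ with $m=M_k$. In both cases, given $D_k$ as well, $X_k$ is the best of $D_k$ independent draws from $P_k(X_{k-1},\cdot)$.

The proof rests on an anti-concentration bound.

**Lemma 3.2.** Let $h_1,\dots,h_D$ be vectors with pairwise distances in $[\delta,\Delta]$, let $\beta_1,\dots,\beta_D$ be real numbers, and let $Z$ be standard Gaussian. The gap $G$ between the two largest of the numbers $\langle Z,h_a\rangle+\beta_a$ satisfies
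$$
\mathbb P(G\le t)\le8t\Delta\delta^{-2}\sqrt{2\log D}\qquad(t>0).
$$

*Proof.* We may assume $h_1=0$. Define probabilities $p_a\propto\exp((\langle Z,h_a\rangle+\beta_a)/t)$ and put $\bar h(Z)=\sum_ap_ah_a$. Then
$$
\operatorname{div}\bar h=\frac1{2t}\sum_{a,b}p_ap_b|h_a-h_b|^2\ge\frac{\delta^2}{2t}\big(1-\max_ap_a\big).
$$
On $\{G\le t\}$ the last bracket is at least $1/(1+e)>1/4$. On the other hand, Gaussian integration by parts gives
$$
\mathbb E\operatorname{div}\bar h=\mathbb E\langle Z,\bar h\rangle\le\mathbb E\max_a\langle Z,h_a\rangle\le\Delta\sqrt{2\log D}.\qquad∎
$$

*Proof of Theorem 3.1.* We may assume that $d$ is large and $\log N\le d^{1/3}$, since otherwise (a) is trivial.

*Step A: the weights are separated.* Given the parents and $y_k$, two different proposals have the form $m+\zeta$ and $m'+\zeta'$. Put $W=|h(m+\zeta)-h(m'+\zeta')|$. Condition 4 gives
$$
\mathbb EW^2\ge\operatorname{tr}\operatorname{Cov}h(m+\zeta)\ge d/(2\Lambda).
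$$
The variable $W$ is an $O(1)$-Lipschitz function of standard Gaussians. So, outside an event of probability $O(e^{-cd})$, we have $W\ge c\sqrt d$ for all pairs. By Lemma 2.2, the diameter of the image of the ensemble under $h$ has expectation $O(\sqrt d)$.

Let $G_k$ be the gap between the two largest values of $\ell_k$ at distinct points of the ensemble, with $G_k=\infty$ if there is only one point. Condition on the ensemble and $u_k$, and apply Lemma 3.2 to (2.1). This gives
$$
\mathbb P(G_k\le t)\lesssim t\sqrt{(\log N)/d}+e^{-cd}. \tag{3.1}
$$
The same argument applies at time zero when $\mu_0=N(z,C)$. When $\mu_0=\delta_z$, the event $E_0$ is certain.

*Step B: coupling.* Each index misses the copies of $X_k$ with conditional probability at most $Ne^{-G_k}$. Therefore
$$
\mathbb P(E_k^c)\le\mathbb E\min(1,N^2e^{-G_k})=\int_0^\infty\mathbb P(G_k\le2\log N+s)\,e^{-s}\,ds\lesssim\frac{(\log N)^{3/2}}{\sqrt d}.
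$$
To obtain a greedy step, redraw every index that misses, uniformly among the copies of $X_k$. The two filters then agree until some $E_j$ fails. This proves (a).

*Step C: the greedy step.* For the GOPF, the new particles are $N$ independent draws from $P_k(X_{k-1},\cdot)$. For the OPF, the $M_k$ copies of $X_{k-1}$ produce $M_k$ such draws, and the indices throw $N$ balls into the corresponding boxes. The draws are almost surely distinct, and they are independent of the occupation numbers. By exchangeability the best occupied box is uniform among the occupied boxes. This proves (b). ∎

For the OPF with fixed $N$, apply the coupling on $[k-T,k]$, and let $d,k\to\infty$ and then $T\to\infty$. We obtain
$$
d_{\rm TV}\big(\operatorname{Law}(\omega,M_k),\ \operatorname{Law}(\omega)\otimes\pi\big)\to0\qquad\text{as }d,k\to\infty. \tag{3.2}
$$

### 3.2 The Occupancy Chain

Let $M\sim\pi$, and let $(D,M')$ come from the experiment with $M$ boxes. Define
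$$
b_N=\mathbb E\,a_D .
$$
Since $a_1=0$ and $a_n$ is strictly increasing, $0<b_N<a_N$ for $N\ge2$. For $N=2$ we have $\pi=(\frac13,\frac23)$ and $b_2=a_2/3$.

**Theorem 3.3.** As $N\to\infty$, both $\log M/\log N$ and $\log D/\log N$ converge in law to the uniform distribution on $[0,1]$. Moreover,
$$
b_N\sim\tfrac23\sqrt{2\log N},\qquad \mathbb E(1/M)\asymp1/\log N .
$$

By symmetry, $M'$ has the law of the content of the first occupied box. Thus it is a $\mathrm{Bin}(N,1/(m-I))$ variable conditioned to be positive, where $I$ counts the empty boxes before that one. Since $q_m:=(1-1/m)^N\le e^{-N/m}\le e^{-1}$, we have $\mathbb P(I\ge l)\le e^{-l}$. Write $\mathbb E_m$ for expectation with $m$ boxes.

**Lemma 3.4.** For all $m$, we have $\mathbb E_mM'\le N/m+2$ and $\mathbb E_m(N/M')\le7m$. If $m\le\sqrt N$, then $\mathbb E_m(N/M')\le m+4$.

*Proof.* Let $n\sim\mathrm{Bin}(N,1/m)$. Conditioning on the first box gives
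$$
\mathbb E_m\varphi(M')=\mathbb E[\varphi(n);\,n\ge1]+q_m\mathbb E_{m-1}\varphi(M').
$$
The first claim follows by induction, since $e^{-x}(2x+2)<2$ for $x\ge1$.

For $n\ge1$ we have $\frac1n\le\frac1{n+1}+\frac3{(n+1)(n+2)}$. The two terms on the right have expectations at most $m/N$ and $3m^2/N^2$. Hence
$$
\mathbb E_m(N/M')\le m+3m^2/N+q_m\mathbb E_{m-1}(N/M').
$$
Induction gives the bound $7m$. When $m\le\sqrt N$, the last term is at most $Ne^{-\sqrt N}<1$. ∎

*Proof of Theorem 3.3.* Put $L=\log N$, $\tau=\log(M/\sqrt N)$ and $\tau'=\log(M'/\sqrt N)$. Call a probability negligible if it is smaller than every power of $1/N$.

*Step A: symmetry.* By Lemma 3.4 and Markov's inequality, $\tau+\tau'$ is tight as $N\to\infty$. Since $\tau'$ has the law of $\tau$, every subsequential limit $\lambda$ of the law of $\tau/L$ is symmetric.

The mean of $M'$ given the occupation numbers is $N/D$, so Lemma 3.4 also gives $\mathbb E(M/D)\le3$. As $D\le M$, the variables $\log D/L$ and $\log M/L$ have the same limits.

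*Step B: the interior.* Let $\Psi$ be smooth, odd and supported in $[-\frac12+\kappa,\frac12-\kappa]$, where $\kappa>0$. Define
$$
w(t)=L\Psi(t/L),\qquad\varphi(t)=\sqrt N\int_0^t\frac{w(s)}{\cosh s}\,ds .
$$
The function $\varphi$ is even and $|\varphi|=O(\sqrt NL)$. Its first three derivatives are $O(\sqrt NLe^{-|t|})$.

Condition on $M=m$, and suppose first that $N^{\kappa/2}\le m\le N^{1-\kappa/2}$. Outside a negligible event, $M'$ equals a $\mathrm{Bin}(N,1/m)$ variable, which we write as $(N/m)(1+Y)$, and $|Y|\le\frac12$. With $v=m/N=e^\tau/\sqrt N$,
$$
\mathbb EY=0,\qquad\mathbb EY^2=v(1-1/m),\qquad\mathbb E|Y|^3=O(v^{3/2}).
$$
Since $\varphi(\tau')=\varphi(\tau-\log(1+Y))$, Taylor's formula gives
$$
\mathbb E_m\varphi(\tau')-\varphi(\tau)=\tfrac v2(\varphi'+\varphi'')(\tau)+O(LN^{-\kappa/4})
=\tfrac12(w+w\tanh)'(\tau)+o(1).
$$
For all other $m$, Chernoff bounds give $|\tau'|>(\frac12-\kappa)L$ outside a negligible event. Since $\varphi$ is constant on that set, the left and right sides again agree up to $o(1)$. Stationarity now yields
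$$
\mathbb E\,w'(\tau)+\mathbb E\,(w\tanh)'(\tau)=o(1).
$$

The function $f=(w\tanh)'$ is odd and $O(L)$-Lipschitz. The same two cases give $\mathbb E_mf(\tau')=-f(\tau)+o(1)$, so $\mathbb Ef(\tau)=o(1)$ by stationarity. We conclude that $\int\Psi'\,d\lambda=0$ for odd $\Psi$. For even $\Psi$ this follows from Step A. Hence $\lambda$ is a multiple of Lebesgue measure on $(-\frac12,\frac12)$.

*Step C: the endpoints.* Let $M''$ be the state after two steps from $m$. Let $Q_m$ be a Poisson variable of parameter $m$ conditioned to be positive.

Suppose that $m\le N^{1/10}$. Outside a negligible event, $|M'-N/m|\le L\sqrt{N/m}$, and $I\le L^2$ in the second step. The binomial variable in that step then has mean $m+O(N^{-1/3})$. Le Cam's bound $d_{\rm TV}(\mathrm{Bin}(N,s),\mathrm{Poi}(Ns))\le Ns^2$ shows that the laws of $M''$ and $Q_m$ are within $O(N^{-1/3})$ in total variation.

If $m>N^{1/10}$, then outside a negligible event $M'\le2N^{9/10}$, and both $M''$ and $Q_m$ exceed $N^{1/20}$.

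Set $\mathcal L\varphi(m)=\mathbb E\varphi(Q_m)-\varphi(m)$. If $\varphi$ is constant on $[N^{1/20},\infty)$ and $|\varphi|\le N^{1/20}L$, stationarity therefore gives
$$
\mathbb E\,\mathcal L\varphi(M)=O(N^{-1/4}). \tag{3.3}
$$
By Taylor's formula,
$$
\mathcal L\varphi(m)=\frac{m}{e^m-1}\varphi'(m)+\int_1^\infty x\varphi''(x)\,\vartheta_m(dx),
$$
where $\vartheta_m$ has density $x^{-1}\mathbb E[\,|Q_m-x|;\ x\text{ lies between }m\text{ and }Q_m]$. The Poisson variance and tail bounds, together with $\mathbb P(Q_m\ge m+\sqrt m)\gtrsim1$, give
$$
\vartheta_m[1,\infty)\lesssim1,\quad\vartheta_m[m,2m]\gtrsim1,\quad\vartheta_m[1,m/2]\lesssim e^{-cm},\quad\vartheta_m[x,\infty)\lesssim e^{-cx}\ \ (x\ge2m).
$$

Fix $\kappa\le1/40$. Take $\varphi(1)=\varphi'(1)=0$, and let $x\varphi''(x)$ equal $1$ on $[1,N^\kappa]$, $-1$ on $(N^\kappa,N^{2\kappa}]$, and $0$ afterwards. Then $\varphi'\ge0$. We have $\mathcal L\varphi(m)\ge c-o(1)$ for $m\le N^\kappa/2$, and $\mathcal L\varphi(m)\ge-o(1)$ for $m>2N^{2\kappa}$. In between, $\mathcal L\varphi$ is bounded below. By (3.3),
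$$
\mathbb P(M\le N^\kappa/2)\lesssim\mathbb P(N^\kappa/2<M\le2N^{2\kappa})+o(1).
$$
Step B now gives $\lambda\{-\frac12\}\lesssim\kappa$. So $\lambda$ has no atom at $-\frac12$, and by symmetry none at $\frac12$. This proves the uniform limit.

Since $a_n\le\sqrt{2\log n}$ and $a_n\sim\sqrt{2\log n}$, bounded convergence gives $b_N/\sqrt{2L}\to\int_0^1\sqrt u\,du=\frac23$.

*Step D: the mean of $1/M$.* Let $\chi$ be smooth and nonincreasing, equal to $1$ on $[0,\frac1{40}]$ and to $0$ on $[\frac1{20},\infty)$.

First take $\varphi(1)=0$ and $\varphi'(x)=(1-1/x)\chi(\log x/L)$. Then $\mathcal L\varphi(m)\ge c/m-O(1/L)$ for all $m$, so (3.3) gives $\mathbb E(1/M)\lesssim1/L$.

Next take $\varphi'(x)=\chi(\log x/L)$. By (3.3) and the uniform limit,
$$
\mathbb E\frac M{e^M-1}\ge\frac1L\,\mathbb E\int|\chi'(\log x/L)|\,\vartheta_M(dx)-O(N^{-1/4})\gtrsim\frac1L .
$$
Since $m/(e^m-1)\le1/m$, the proof is complete. ∎

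## 4. Ergodicity

Let $v_k$ and $v_k'$ be the ensembles produced by one of the filters from two priors, using the same data. We measure forgetting by
$$
\mathfrak d_k=\mathbb E\,d_{\rm TV}\big(\operatorname{Law}(v_k\mid\omega),\operatorname{Law}(v_k'\mid\omega)\big).
$$
The two conditional laws evolve by the same Markov kernels, so $\mathfrak d_k$ is nonincreasing.

### 4.1 Optimal Particle Filter

**Theorem 4.1.** Let Assumption 2.1 hold and let $N\ge2$. For the OPF with priors $\delta_z$ and $N(z,C)$,
$$
\mathfrak d_k\ge1-\frac{2(1+4k)}{\sqrt N}-2k\varepsilon .
$$
In particular, if $N\le d$ and $N\to\infty$, then $\mathfrak d_k\to1$ whenever $k=o(\sqrt N/(\log N)^{3/2})$.

*Proof.* By Theorem 3.1 we may replace both filters by greedy ones, at a cost of $2k\varepsilon$. Their multiplicities then follow the occupancy chain, started from $M_1=N$ and $M_1=1$ respectively.

For each chain, let $Y_j$ alternate between $M_j$ and $N/M_j$, choosing the parity so that $Y_1=1$. By Lemma 3.4, $\mathbb E[Y_{j+1}\mid M_1,\dots,M_j]\le Y_j+4$ whenever $Y_j<\sqrt N$. Stopping the process when it reaches $\sqrt N$ gives
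$$
\mathbb P\Big(\max_{j\le k+1}Y_j\ge\sqrt N\Big)\le\frac{1+4k}{\sqrt N}.
$$
Outside these two events, $M_{k+1}<\sqrt N$ for one filter and $M_{k+1}>\sqrt N$ for the other. Given $\omega$, the number $M_{k+1}$ is a statistic of the time-$k$ ensemble, randomized only by tie-breaking. The bound follows. ∎

### 4.2 Gaussianized Optimal Particle Filter

**Theorem 4.2.** Let Assumption 2.1 hold and let $2\le N\le d$. Put $T=\lceil2\log d/\log(1/\alpha)\rceil$. For the GOPF with any two priors, $\mathfrak d_k\lesssim d^{-1/10}$ for all $k\ge2T+1$.

*Proof.* We may assume that $d$ is large.

*Step A: bringing the best points close.* Apply Proposition 2.3 to both filters. The two 3DVAR laws at time $T$ are within $O(\alpha^T\sqrt d)$ in the Wasserstein distance $W_1$. By Kantorovich duality, the laws of $X_T$ and $X_T'$ given $\omega$ are within $O(\sqrt{\log d})$ in $W_1$. Couple them optimally. Then $|X_T-X_T'|\le d^{1/8}$ outside an event of probability $O(d^{-1/8}\sqrt{\log d})$.

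Replace the next $T+1$ steps of both filters by greedy steps, at a cost of $2(T+1)\varepsilon$. Use the same noises $\zeta_j^n$ in both filters for $T<j\le2T$.

*Step B: the same index wins.* Consider step $j$, and suppose that $|X_{j-1}-X'_{j-1}|\le d^{1/8}$. Let $m,m'$ be the two proposal means, and put
$$
R(\zeta)=\ell_j(m+\zeta)-\ell_j(m'+\zeta),\qquad 
\Xi=1+\max_i\big(|Z_{j,i}|+|m_i-u_{j,i}|+|m_i'-u_{j,i}|\big).
$$
Lemma 2.2, applied with a high moment, gives $\mathbb P(\Xi>d^{1/16})\lesssim d^{-1}$.

By (2.1), $R=\sum_iR_i$, where $R_i$ depends only on the restriction of $\zeta$ to the unit ball $B_i$ about $i$, and
$$
|R_i(\zeta)|\lesssim|(m-m')_{B_i}|\,(\Xi+|\zeta_{B_i}|).
$$
The sites can be split into $O(1)$ classes within which the balls $B_i$ are disjoint. In each class the $R_i$ are independent as functions of $\zeta$. The Marcinkiewicz–Zygmund inequality therefore gives
$$
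\|R-\mathbb E_\zeta R\|_{L^{32}(\zeta)}\lesssim|m-m'|\,\Xi\le d^{3/16}\qquad\text{on }\{\Xi\le d^{1/16}\}.
$$
Since $N\le d$, we have $\max_n|R(\zeta_j^n)-\mathbb E_\zeta R|\le d^{1/4}$ outside an event of probability $O(d^{-1})$.

By (3.1), the gap in the first filter exceeds $2d^{1/4}$ outside an event of probability $O(d^{-1/4}\sqrt{\log d})$. When both bounds hold, the same index wins in the two filters. In that case $|X_j-X_j'|\le\alpha|X_{j-1}-X_{j-1}'|$.

*Step C: merging.* Summing the failure probabilities over $T$ steps, we get $|X_{2T}-X'_{2T}|\le d^{-15/8}$ outside an event of probability $O(d^{-1/10})$. The next two ensembles each consist of $N$ independent Gaussians of covariance $C$, and their means differ by at most $d^{-15/8}$. Their laws are within $O(\sqrt N\,d^{-15/8})$ in total variation. ∎

**Remark 4.3.** For $N=d$ the GOPF forgets in $O(\log d)$ steps, while the OPF needs at least $d^{1/2-o(1)}$ steps. This is a statement about mixing times, and it uses one prior that is not a point mass. We do not determine the limiting rate as $k\to\infty$ at fixed $d$, for which [12] gives an upper bound.

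## 5. Accuracy

In this section $N\ge2$ is fixed. Define
$$
(g_N,s_N)=\begin{cases}\big(a_N,\ \frac1N\big)&\text{for the GOPF},\\[3pt]
\big(b_N,\ \frac1N+(1-\frac1N)\,\mathbb E_\pi\frac1M\big)&\text{for the OPF}.\end{cases}
$$

### 5.1 The Exact Error

The effect of selection is determined by the following statistic of 3DVAR, in which $0/0$ is read as $0$:
$$
\rho_k=\sum_{j=1}^{k-1}\mathbb E\left[\frac{\operatorname{Cov}\big(\ell_j(x_j),\,|x_k-u_k|^2\ \big|\ \omega,x_{j-1}\big)}{\operatorname{Var}\big(\ell_j(x_j)\ \big|\ \omega,x_{j-1}\big)^{1/2}}\right].
$$

**Theorem 5.1.** Let Assumption 2.1 hold. Then $|\rho_k|\lesssim\sqrt d$. For either filter, as $d,k\to\infty$ at any relative rate,
$$
\mathbb E|v_k^1-u_k|^2=\mathbb E|x_k-u_k|^2+g_N\rho_k+o(\sqrt d). \tag{5.1}
$$
The ensemble mean $\bar v_k$ satisfies
$$
\mathbb E|\bar v_k-u_k|^2=\mathbb E|\Phi(x_{k-1})+Ky_k-u_k|^2+s_N\operatorname{tr}C+o(d). \tag{5.2}
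$$
The remainders are uniform over models and priors with the same constants.

By Theorem 3.3, the OPF needs $N^{9/4+o(1)}$ particles to reach the coefficient $a_N$ in (5.1). It needs $e^{\Theta(N)}$ particles to reach the coefficient $1/N$ in (5.2). Since $\operatorname{tr}C\asymp d$, the second difference is of leading order.

We prepare the proof with a class of test functions. Write $|\nabla f|$ for the local Lipschitz constant of $f$. Call an $\omega$-dependent function $f=\sum_if_i$ *regular at time $k$* if each $f_i$ depends only on the components in a ball $B_i$ of fixed radius about $i$, and
$$
|f_i(x)|+|\nabla f_i|(x)\lesssim\Big(Y_i+\sum_{l\in B_i}|x_l-u_{k,l}|\Big)^r
$$
for some fixed $r$. Here the $Y_i$ are functions of $\omega$, all of whose moments are bounded uniformly in $i,k,d$.

The functions $\ell_k$ and $|\cdot-u_k|^2$ are regular at time $k$. If $f$ and $f'$ are regular at time $k$, then (2.1) shows that $P_kf$ is regular at time $k-1$. So is the conditional covariance $P_k(ff')-P_kf\,P_kf'$, because terms with disjoint balls contribute nothing to it.

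**Lemma 5.2.** Let $f$ be regular at time $k$, and put $V_k=f$ and $V_{j-1}=P_jV_j$. Let $A_0,\dots,A_k$ be the ancestral line of a time-$k$ particle chosen in any way. Define
$$
\Delta_0=V_0(A_0)-\mu_0(V_0),\qquad\Delta_j=V_j(A_j)-V_{j-1}(A_{j-1})\quad(1\le j\le k).
$$
Then $\|\Delta_j\|_2\lesssim\alpha^{k-j}\sqrt d$. In particular,
$$
\big\|f(A_k)-\mathbb E[f(x_k)\mid\omega]\big\|_2\lesssim\sqrt d. \tag{5.3}
$$

*Proof.* For $j\ge1$, $\Delta_j$ is one of the $N$ differences $V_j(\text{proposal})-V_{j-1}(\text{parent})$. It suffices to bound each of them.

Given $\omega$ and the parent, such a difference is centred. The 3DVAR flow from time $j$ to time $k$ is $\alpha^{k-j}$-Lipschitz. The Poincaré inequality therefore bounds the second moment of the difference by $\Lambda\alpha^{2(k-j)}\mathbb E|\nabla f|^2(\tilde x_k)$, where $\tilde x$ is 3DVAR started from the parent.

The recursion in Lemma 2.2 bounds all site moments of $\tilde x_k-u_k$. Since the balls have bounded overlap, $|\nabla f|^2\lesssim\sum_i|\nabla f_i|^2$, and so $\mathbb E|\nabla f|^2(\tilde x_k)\lesssim d$. For $j=0$, use the Poincaré inequality for $\mu_0$. Summing over $j$ gives (5.3). ∎

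We also use the following normal approximation [15, Section 3.2]. Let $W_1,\dots,W_d$ be centred variables with a dependency graph of bounded degree, and let $s^2$ be the variance of their sum. Then the Wasserstein distance between $s^{-1}\sum_iW_i$ and $N(0,1)$ is at most a constant, depending on the degree, times
$$
s^{-3}\sum_i\mathbb E|W_i|^3+s^{-2}\Big(\sum_i\mathbb EW_i^4\Big)^{1/2}. \tag{5.4}
$$

*Proof of Theorem 5.1.*

*Step A: reduction to a fixed lag.* Apply Lemma 5.2 to $f=|\cdot-u_k|^2$ and the particle $v_k^1$. The last noise in $v_k^1$ is independent of its parent and of $\omega$, so $\mathbb E\Delta_k=0$. Thus
$$
\mathbb E|v_k^1-u_k|^2-\mathbb E|x_k-u_k|^2=\sum_{j=0}^{k-1}\mathbb E\Delta_j .
$$
Let $r_j$ be the ratio inside the $j$th expectation in $\rho_k$. By Cauchy–Schwarz, $|r_j|$ is at most the conditional standard deviation of $V_j(x_j)$. Lemma 5.2 with $N=1$ then gives $\|r_j\|_2\lesssim\alpha^{k-j}\sqrt d$, and hence $|\rho_k|\lesssim\sqrt d$.

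Both series are dominated by a geometric series in the lag $k-j$. It therefore suffices to prove, for each fixed lag $k-j\ge1$, that
$$
d^{-1/2}\big(\mathbb E\Delta_j-g_N\mathbb Er_j\big)\to0\qquad\text{as }d,j\to\infty. \tag{5.5}
$$
From now on constants may depend on the lag. In particular $V_j$ is regular at time $j$.

*Step B: the conditional covariance.* Let $\Theta(x)$ be $d^{-1}$ times the covariance matrix of $(\ell_j,V_j)$ under $P_j(x,\cdot)$, and put $\bar\Theta=\mathbb E[\Theta(x_{j-1})\mid\omega]$. The entries of $d\,\Theta$ are regular at time $j-1$. So $\bar\Theta$ is bounded in $L^2$, and (5.3) gives
$$
\|\Theta(X_{j-1})-\bar\Theta\|_2+\|\Theta(x_{j-1})-\bar\Theta\|_2\lesssim d^{-1/2}. \tag{5.6}
$$

We next show that $\bar\Theta_{11}$ stays away from zero. Condition on $x_{j-1},y_j,u_j$, and let $w\sim P_j(x_{j-1},\cdot)$. By (2.1), $(d\,\Theta_{11}(x_{j-1}))^{1/2}$ is the standard deviation, over $w$, of
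$$
\langle Z_j,h(w)\rangle-\tfrac12|h(w)-h(u_j)|^2 .
$$
As a function of $Z_j$, this standard deviation has Lipschitz constant at most $\|\operatorname{Cov}h(w)\|^{1/2}\lesssim1$. Its mean square over $Z_j$ is at least $\operatorname{tr}\operatorname{Cov}h(w)\ge d/(2\Lambda)$. Gaussian concentration and (5.6) show that $\bar\Theta_{11}\ge c$ with probability tending to one.

*Step C: the selected perturbation.* On $E_{j-1}\cap E_j$ we have $A_{j-1}=X_{j-1}$ and $A_j=X_j$. By Theorem 3.1, outside an event of vanishing probability,
$$
\Delta_j=V_j(w^*)-P_jV_j(X_{j-1}),
$$
where $w^*$ is the best of $D_j$ conditionally independent draws from $P_j(X_{j-1},\cdot)$. Here $D_j$ is the number of distinct particles after one greedy step from time $j-1$.

Pass to a subsequence along which $\bar\Theta$ converges in law to some $\Theta^\infty$. For the OPF, (3.2) shows that $(\bar\Theta,D_j)$ converges in law to an independent pair $(\Theta^\infty,D)$, with $D$ as in Section 3.2. For the GOPF this holds with $D=N$. In either case $\mathbb Ea_D=g_N$.

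Condition on $\omega$ and $X_{j-1}$, and let $w\sim P_j(X_{j-1},\cdot)$. The site components of $w$ are independent. Any fixed linear combination of $\ell_j(w)$ and $V_j(w)$ is therefore a sum of $d$ terms with a dependency graph of bounded degree. By Lemma 2.2, their conditional third and fourth absolute moments have sums of order $d$ in probability.

Apply (5.4), or Chebyshev's inequality when the variance is small compared with $d$. Together with (5.6), this shows that the conditional characteristic function of the centred pair $d^{-1/2}(\ell_j(w),V_j(w))$ is within $o_P(1)$ of that of $N(0,\bar\Theta)$.

Let $(G_1^a,G_2^a)$, $a\le D$, be conditionally independent pairs with law $N(0,\Theta^\infty)$. Since $\Theta_{11}^\infty>0$, there are almost surely no ties among the $G_1^a$. By the continuous mapping theorem, $d^{-1/2}\Delta_j$ converges in law to $G_2^{a^*}$, where $a^*$ maximizes $G_1^a$. Regressing $G_2^a$ on $G_1^a$ gives
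$$
\mathbb EG_2^{a^*}=\mathbb Ea_D\ \mathbb E\frac{\Theta^\infty_{12}}{\sqrt{\Theta^\infty_{11}}}.
$$
By (5.6), $d^{-1/2}r_j$ converges in law to $\Theta^\infty_{12}/\sqrt{\Theta^\infty_{11}}$. Both $d^{-1/2}\Delta_j$ and $d^{-1/2}r_j$ are bounded in $L^2$, so their expectations converge. This proves (5.5), and hence (5.1).

*Step D: the ensemble mean.* Replace step $k$ by a greedy step. By Theorem 3.1 and Lemma 2.2, this changes the left side of (5.2) by $o(d)$. After the replacement,
$$
\bar v_k=\Phi(X_{k-1})+Ky_k+\sum_a\frac{n_a}N\zeta_k^a ,
$$
where $n_a$ is the number of copies of proposal $a$. The last sum is conditionally centred, with mean square $\operatorname{tr}C\ \mathbb E\sum_a(n_a/N)^2$.

For the GOPF this equals $\operatorname{tr}C/N$. For the OPF it equals $\operatorname{tr}C\,\big(\frac1N+(1-\frac1N)\mathbb E\frac1{M_k}\big)$, and we use (3.2). Finally, $|\Phi(\cdot)+Ky_k-u_k|^2$ is regular at time $k-1$. So (5.3) allows us to replace $X_{k-1}$ by $x_{k-1}$ at a cost of $O(\sqrt d)$. ∎

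### 5.2 More Particles Can Increase the Error

Take $d$ independent copies of a linear model $\psi(u)=Fu$ satisfying Assumption 2.1, with $\mu_0=\delta_{u_0}$. In this subsection all matrices refer to one site. Define
$$
B=(I-KH)F,\quad G=F^*H^*S^{-1}HF,\quad P=2\sum_{n\ge0}B^nCB^{*n},\quad W=\sum_{n\ge1}B^{*n}B^n .
$$

**Corollary 5.3.** As $d,k\to\infty$,
$$
\frac{\rho_k}{\sqrt d}\to\rho=-\frac{\operatorname{tr}\big(GCW(2P-C)\big)}{\big[\operatorname{tr}(GC)+\operatorname{tr}\big(GCG(P-\frac12C)\big)\big]^{1/2}} .
$$
We have $\rho<0$ for every scalar model. There is a model with $p=2$ and $q=1$ for which $\rho>0$.

*Proof.* The variable $\iota_j$ has covariance $C$ and is independent of $\nu_j$. At one site, write $x_j-u_j=m+\zeta$, where $\zeta$ is the new proposal noise. The covariance of $m$ tends to $P-C$. Put $n=k-j$. Up to terms not involving $\zeta$,
$$
\ell_j=\langle F^*H^*S^{-1}\nu_{j+1}-Gm,\zeta\rangle-\tfrac12\langle\zeta,G\zeta\rangle,\qquad
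V_j=2\langle B^nm+\phi,B^n\zeta\rangle+|B^n\zeta|^2 .
$$
Here $\phi=\sum_{l=j+1}^kB^{k-l}\iota_l$, and $m,\nu_{j+1},\phi$ are independent and centred.

The mean conditional variance of $\ell_j$ tends to the expression in square brackets. The mean conditional covariance of $\ell_j$ and $V_j$ tends to $-\operatorname{tr}(GCB^{*n}B^n(2P-C))$. Apply the law of large numbers over the sites and sum over $n$, using the domination in Step A above. This gives the formula, and its sign in the scalar case is clear.

For the example, take
$$
B=\begin{pmatrix}0.9&0\\0&0.45\end{pmatrix},\quad C=\begin{pmatrix}4&3\\3&4\end{pmatrix},\quad H=(1,\,-4),\quad\Gamma=100 .
$$
Since $HCH^*=44<\Gamma$, the matrix $\Sigma=(C^{-1}-H^*\Gamma^{-1}H)^{-1}$ is positive definite. The model with this $\Sigma$ and with $F=\Sigma C^{-1}B$ has the stated $B$ and $C$.

As $HF=(S/\Gamma)HB$, the matrix $G$ is a positive multiple of $aa^*$, where $a=(1,-2)^*$. Direct calculation gives
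$$
Ca=(-2,-5)^*,\qquad W\approx\operatorname{diag}(4.263,\,0.254),\qquad(2P-C)a\approx(45.87,\,-14.96)^* .
$$
Thus $a^*CW(2P-C)a\approx-372<0$, and $\rho>0$. ∎

In this correctly specified model, for large $d$ and $k$, a particle of either filter is less accurate than 3DVAR. A GOPF particle is less accurate than an OPF particle, and its error increases with $N$ over any fixed range of ensemble sizes. Selection pushes the ensemble towards the next observation, and here that push increases the error in the slowly decaying mode.

### 5.3 Accuracy Without Contraction

We finish with a model in which accuracy is due entirely to selection. Each site carries an unobserved drifting parameter $\theta$ and an observed variable $w$, with
$$
\psi(\theta,w)=(\theta,\theta),\qquad H(\theta,w)=w,\qquad\Sigma=I,\quad\Gamma=I. \tag{5.7}
$$
This model is observable, so the Kalman filter has error $O(d)$. However, $K$ does not act on $\theta$, and condition 3 of Assumption 2.1 fails. The mean square error of 3DVAR in $\theta$ grows by $2d$ at every step.

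Let $e_k^n\in\mathbb R^d$ be the error of particle $n$ in $\theta$, and take $\mu_0=\delta_{u_0}$.

**Theorem 5.4.** For the model (5.7), either filter, and every fixed $N\ge2$,
$$
\lim_{d\to\infty}\ \limsup_{\mathsf K\to\infty}\ \frac1{\mathsf K}\sum_{k=1}^{\mathsf K}\mathbb E\left|\frac{|e_k^1|^2}{d^2}-\frac1{g_N^2}\right|=0 .
$$

The OPF error is therefore $(a_N/b_N)^2$ times the GOPF error. This ratio equals $9$ for $N=2$ and tends to $9/4$ as $N\to\infty$. Multiplying all noises by $\gamma$ multiplies the mean square errors by $\gamma^2$. So for large $d$, two particles are accurate in a time-averaged form of the sense of [12], although they remain a factor of order $d$ worse than the Kalman filter. For unstable free dynamics, by contrast, see the divergence results in [6].

*Proof.* Write $g=g_N$. In this proof $\zeta$ and $\xi$ denote $\theta$-components, which are standard Gaussian vectors in $\mathbb R^d$. A proposal has error $e=e_{\rm parent}+\zeta-\xi_k$ and log-weight $-\frac14|\nu_{k+1}-e|^2$. The variables $\nu_k\sim N(0,2I)$ are independent of these components. Let $\mathcal F_k$ be the history up to the construction of the time-$k$ ensemble.

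*Step A: collapse.* Whatever their parents, different proposals have errors at least $\sqrt d$ apart, outside an event of conditional probability $O(e^{-cd})$. Given two such proposals, the difference of their log-weights is Gaussian with variance at least $d/2$. A union bound over pairs and Step B of Theorem 3.1 give
$$
\mathbb P(E_k^c\mid\mathcal F_{k-1})\lesssim d^{-1/2}.
$$
The coupling with the greedy filter is thus available conditionally. Theorem 3.1(b) also applies, since its proof does not use contraction.

The diameter $R_k$ of $\{e_k^n\}_n$ satisfies
$$
R_{k+1}\le\mathbf 1_{E_k^c}R_{k-1}+2\max_n|\zeta_k^n|+2\max_n|\zeta^n_{k+1}| .
$$
Hence $\sup_k\|R_k\|_r\lesssim\sqrt d$ for each fixed $r$ and all large $d$.

*Step B: a Lyapunov function.* Put $\Psi(e)=(|e|^2/d-d/g^2)^2$. Let $A_j$ be the errors along the ancestral line of a particle at time $\mathsf K+1$. Fix $T\ge3$ and $j$ with $T<j\le\mathsf K$, and put $t=|e^1_{j-T}|/d$.

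Write $A_j=A_{j-1}+\zeta-\xi_j$, and let $Y_j$ be the component of $\zeta-\xi_j$ in the direction of $A_{j-1}$. It is one of $N$ variables that are conditionally $N(0,2)$, so its moments given $\mathcal F_{j-T}$ are bounded.

In every $L^r$ we have $|\zeta-\xi_j|^2/d=2+O(d^{-1/2})$, and Step A gives $|A_{j-1}|/d=t+O_T(d^{-1/2})$. Expanding the square yields
$$
d^{-1}\big(\Psi(A_j)-\Psi(A_{j-1})\big)=4(t^2-g^{-2})(tY_j+1)+(1+t^2)\varpi_j,\qquad\|\varpi_j\|_3=O_T(d^{-1/2}). \tag{5.8}
$$

*Step C: the mean of $Y_j$.* Consider the $\mathcal F_{j-T}$-measurable event $\mathcal G=\{t\ge d^{-1/4}+R_{j-T}/d\}$. On $\mathcal G$, with conditional probability tending to one, two things happen. The filter agrees with the greedy filter from time $j-T+1$ to time $j+1$. Also, the error $e$ of $X_{j-1}$ has norm at least $d^{3/4}/2$.

Up to a common term, the offspring of $X_{j-1}$ have log-weights
$$
-\tfrac12\langle e,\zeta\rangle+\tfrac12\langle\nu_{j+1}+\xi_j,\zeta\rangle-\tfrac14|\zeta|^2 .
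$$
The last two terms vary among the offspring by $O_P(\sqrt d)=o_P(|e|)$. So, with probability tending to one, the best offspring is the one whose noise has the smallest component along $e$. Given $D_j$, that smallest component has mean $-a_{D_j}$. The component of $\xi_j$ along $e$ is centred.

By Theorem 3.1(b), mixing of the occupancy chain and the moment bounds on $Y_j$,
$$
\mathbb E[Y_j\mid\mathcal F_{j-T}]\to-g\quad\text{uniformly on }\mathcal G,
$$
as first $d\to\infty$ and then $T\to\infty$. Off $\mathcal G$ we have $t\le d^{-1/4}+R_{j-T}/d$. Step A then gives $\mathbb E[\,|t^2-g^{-2}|\,t\,|Y_j+g|;\,\mathcal G^c]\to0$.

*Step D: summation.* Put $\varphi(t)=(t^2-g^{-2})(gt-1)$. Then $\varphi\ge0$ and $1+t^3\lesssim1+\varphi(t)$. Fix a small $\eta>0$, and choose first $T$ and then $d$ large. By (5.8), Hölder's inequality and Step C,
$$
d^{-1}\mathbb E\big[\Psi(A_j)-\Psi(A_{j-1})\big]\le-4\,\mathbb E\varphi(t)+\eta\,(1+\mathbb Et^3)\le-3\,\mathbb E\varphi(t)+O(\eta).
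$$
Sum over $T<j\le\mathsf K$. We have $\Psi(A_{\mathsf K})\ge0$, and $\mathbb E\Psi(A_T)\le\mathbb E\max_n\Psi(e_T^n)$, which is finite and independent of $\mathsf K$. Therefore
$$
\limsup_{\mathsf K\to\infty}\frac1{\mathsf K}\sum_{k=1}^{\mathsf K}\mathbb E\,\varphi(|e_k^1|/d)\lesssim\eta .
$$
For each $\delta>0$ there is a constant $c_\delta$ such that $|t^2-g^{-2}|\le\delta+c_\delta\varphi(t)$ for all $t\ge0$. The theorem follows. ∎

## References

[1] D. V. Arnold and H.-G. Beyer. Optimum tracking with evolution strategies. *Evolutionary Computation* 14 (2006), 291–308.

[2] T. Bengtsson, P. Bickel and B. Li. Curse-of-dimensionality revisited: collapse of the particle filter in very large scale systems. *IMS Collections* 2 (2008), 316–334.

[3] H.-G. Beyer. *The Theory of Evolution Strategies.* Springer, 2001.

[4] P. Bickel, B. Li and T. Bengtsson. Sharp failure rates for the bootstrap particle filter in high dimensions. *IMS Collections* 3 (2008), 318–329.

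[5] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.

[6] M. Caffarel, P. Del Moral and L. de Montella. On the mathematical foundations of diffusion Monte Carlo. arXiv:2402.04642.

[7] V. Chernozhukov, D. Chetverikov and K. Kato. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probability Theory and Related Fields* 162 (2015), 47–70.

[8] P. Del Moral and M. Gerber. A perturbation theory for Feynman–Kac models and their particle interpretations. arXiv:2610.21587.

[9] A. Doucet, S. Godsill and C. Andrieu. On sequential Monte Carlo sampling methods for Bayesian filtering. *Statistics and Computing* 10 (2000), 197–208.

[10] A. M. Johansen and A. Doucet. A note on auxiliary particle filters. *Statistics and Probability Letters* 78 (2008), 1498–1504.

[11] J. Karjalainen, A. Lee, S. S. Singh and M. Vihola. On the forgetting of particle filters. arXiv:2309.08517.

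[12] D. Kelly and A. M. Stuart. Ergodicity and accuracy of optimal particle filters for Bayesian data assimilation. arXiv:1611.08761.

[13] M. Morzfeld, D. Hodyss and C. Snyder. What the collapse of the ensemble Kalman filter tells us about particle filters. arXiv:1512.03720.

[14] M. K. Pitt and N. Shephard. Filtering via simulation: auxiliary particle filters. *Journal of the American Statistical Association* 94 (1999), 590–599.

[15] N. Ross. Fundamentals of Stein's method. *Probability Surveys* 8 (2011), 210–293.

[16] C. Snyder, T. Bengtsson and M. Morzfeld. Performance bounds for particle filters using the optimal proposal. *Monthly Weather Review* 143 (2015), 4750–4761.

[17] D. Song and C. K. Lam. Spectral costs of multinomial and residual resampling in high-dimensional particle ensembles: a free-probability analysis. arXiv:2610.16680.
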